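# A SHORT PROOF OF THE HÖLDER ESTIMATE FOR EXPECTATION FUNCTIONALS IN STOCHASTIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Römisch and Wakolbinger proved that the expectation of a function which is Lipschitzian on balls depends Hölder continuously, with exponent $1-1/p$, on the distribution. Distributions are compared in the bounded Lipschitz metric, and their generalized moments of order $p>1$ are assumed to be bounded. We give a short, self-contained proof which follows the textbook proof of Hölder's inequality. It needs no truncation radius, tail estimate, extension theorem or duality theorem, and it gives a smaller constant. We also derive directly the same authors' stability estimates for linear programs with complete fixed recourse (bounded first-stage set, finite moments of order $2p$) and for linear chance constraints (random right-hand side, full row rank, a local growth condition on the distribution function).

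## 1. Introduction

The distribution entering a stochastic program is usually replaced by an estimate or a discretization before the program is solved. For a problem

$$\varphi(\mu):=\inf\Big\{\int_Z f(z,x)\,\mu(dz)\ \Big|\ x\in X_0\Big\}, \tag{1.1}$$

the resulting error in the optimal value is controlled by differences of the form $\int g\,d\mu-\int g\,d\nu$, where $g=f(\cdot,x)$.

Let $\mathcal P(Z)$ denote the set of Borel probability measures on a metric space $(Z,d)$. The bounded Lipschitz distance is

$$\beta(\mu,\nu):=\sup\Big\{\Big|\int_Z u\,d(\mu-\nu)\Big|\ \Big|\ \|u\|_{BL}\le1\Big\},\qquad \|u\|_{BL}:=\sup_z|u(z)|+\sup_{z\ne\tilde z}\frac{|u(z)-u(\tilde z)|}{d(z,\tilde z)}. \tag{1.2}$$

The integrands of recourse problems are in general neither bounded nor globally Lipschitzian. The main theorem of Römisch and Wakolbinger [10, Theorem 2.1] overcomes this. Let $Z$ be separable, let $0\in Z$ be a fixed point, and let $g$ have Lipschitz constant $L(t)$ on the ball of radius $t$ about $0$, where $L$ is continuous and increasing. The theorem states that

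$$\Big|\int_Z g\,d(\mu-\nu)\Big|\le \max\{4,\,2L(1)+10|g(0)|\}\,\big(1+M_p(\mu)+M_p(\nu)\big)\,\beta(\mu,\nu)^{1-1/p} \tag{1.3}$$

whenever $1<p<\infty$ and the generalized moments $M_p(\mu)$, $M_p(\nu)$ (see Section 2) are finite. The exponent cannot be improved [10, Proposition 2.3].

The proof in [10] restricts $g$ to a ball and invokes an extension theorem. It then estimates the tails by the inequalities of Chebyshev and Hölder, and finally solves an equation for the radius. Truncation also underlies recent estimates of related type, such as [2, Lemma 3.1] for Lipschitz functions on Euclidean space. For Wasserstein metrics, whose definition supplies a coupling, one can instead apply Hölder's inequality directly (cf. [3, Ch. 1]). For later stability theory based on other metrics, see [9], [11].

Our point is that (1.3), too, is an instance of Hölder's inequality and can be proved in the same way: normalize, apply Young's inequality pointwise, and use $1/p+1/q=1$. The pointwise estimate involves two points of $Z$, and a single infimum separates them. These devices are classical. Two-point inequalities with an integrable weight, and the approximation of their solutions by Lipschitz functions, appear in Hajłasz [5]. The infimum is McShane's formula [8] with a penalty term, known in optimal transport as a $c$-transform [12]. We are not aware of an earlier proof of (1.3) along these lines.

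Section 2 contains the complete proof of a sharpened form of (1.3). In Section 3 we deduce the convergence rate for recourse problems. Section 4, which is independent of the others, gives a direct proof of the result of [10] on chance constraints.

## 2. Hölder continuity of expectation functionals with respect to the bounded Lipschitz metric

Let $(Z,d)$ be any metric space, fix $0\in Z$, and write $|z|:=d(z,0)$. Let $L:\mathbb R_+\to\mathbb R_+$ be nondecreasing, and let $g:Z\to\mathbb R$ satisfy

$$|g(z)-g(\tilde z)|\le L(\max\{|z|,|\tilde z|\})\,d(z,\tilde z)\qquad(z,\tilde z\in Z). \tag{2.1}$$

As in [10], we set

$$L_1(t):=tL(t),\qquad M_p(\mu):=\Big(\int_Z L_1(|z|)^p\,\mu(dz)\Big)^{1/p}.$$

The function $g$ is continuous and $|g(z)|\le|g(0)|+L_1(|z|)$. Hence $g$ is $\mu$-integrable if $M_p(\mu)<\infty$.

**2.1 Theorem:** Let $1<p<\infty$, and let $\mu,\nu\in\mathcal P(Z)$ satisfy $M_p(\mu)+M_p(\nu)<\infty$. Then

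$$\Big|\int_Z g\,d(\mu-\nu)\Big|\le 2\,\big(L(1)^p+M_p(\mu)^p+M_p(\nu)^p\big)^{1/p}\,\beta(\mu,\nu)^{1-1/p}. \tag{2.2}$$

**Proof:** Put $q:=p/(p-1)$ and $w(z):=L_1(|z|)^p+\frac12L(1)^p$, and consider the metric $\bar d:=\min\{1,d/2\}$.

For $t:=\max\{|z|,|\tilde z|\}$ we have $d(z,\tilde z)\le2t$, hence $d(z,\tilde z)\le2\max\{1,t\}\,\bar d(z,\tilde z)$. Since $L(t)\max\{1,t\}\le\max\{L(1),L_1(t)\}$, condition (2.1) gives

$$|g(z)-g(\tilde z)|\le2\,\big(w(z)+w(\tilde z)\big)^{1/p}\,\bar d(z,\tilde z). \tag{2.3}$$

Take any $N>(\int w\,d(\mu+\nu))^{1/p}$ and any $\varepsilon>\beta(\mu,\nu)$, and normalize by $G:=g/(2N\varepsilon^{1/q})$ and $e:=w/(pN^p)$. Young's inequality $ab\le a^p/p+b^q/q$, together with $\bar d^{\,q}\le\bar d$, turns (2.3) into

$$|G(z)-G(\tilde z)|\le\frac{(w(z)+w(\tilde z))^{1/p}}{N}\cdot\frac{\bar d(z,\tilde z)}{\varepsilon^{1/q}}\le e(z)+e(\tilde z)+\frac{\bar d(z,\tilde z)}{q\varepsilon}. \tag{2.4}$$

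Now define

$$h(z):=\inf_{\tilde z\in Z}\Big\{G(\tilde z)+e(\tilde z)+\frac{\bar d(z,\tilde z)}{q\varepsilon}\Big\}.$$

Then $h\ge G-e$ by (2.4), and $h\le G+e$ by the choice $\tilde z=z$. By the triangle inequality, $q\varepsilon h$ is $1$-Lipschitzian for $\bar d$. Thus it has oscillation at most $1$, and Lipschitz constant at most $\frac12$ for $d$. After subtraction of a suitable constant, which $\mu-\nu$ annihilates, its BL-norm is at most $\frac12+\frac12=1$. Therefore

$$\Big|\int_Z G\,d(\mu-\nu)\Big|\le\int_Z e\,d(\mu+\nu)+\Big|\int_Z h\,d(\mu-\nu)\Big|\le\frac1p+\frac{\beta(\mu,\nu)}{q\varepsilon}\le\frac1p+\frac1q=1.$$

This says that $|\int g\,d(\mu-\nu)|\le2N\varepsilon^{1/q}$. Letting $N$ and $\varepsilon$ decrease to their lower bounds yields (2.2). □

**2.2 Remark:** Theorem 2.1 contains (1.3) with its stated constant, because

$$2\big(L(1)^p+M_p(\mu)^p+M_p(\nu)^p\big)^{1/p}\le\max\{2,2L(1)\}\,\big(1+M_p(\mu)+M_p(\nu)\big).$$

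The dependence on $g(0)$ has disappeared, and neither separability of $Z$ nor continuity of $L$ is required.

The factor $2$ in (2.2) cannot be replaced by a smaller constant independent of $p$. To see this, take $Z=\mathbb R$, $g(z)=z$, $L\equiv1$, and the unit masses at $1$ and $-1$. Their distance is $\beta=1$, so (2.2) reads $2\le2\cdot3^{1/p}$.

**2.3 Remark:** The link with the coupling argument for Wasserstein metrics is as follows. For separable $Z$, the Kantorovich–Rubinstein theorem [4, Theorem 11.8.2] states that the infimum of $\int\bar d\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$ equals the supremum of $|\int u\,d(\mu-\nu)|$ over all $u$ that are $1$-Lipschitzian for $\bar d$. As seen above, this supremum is at most $\beta(\mu,\nu)$. So (2.2) also results from integrating (2.3) against $\pi$ and applying Hölder's inequality. The function $h$ makes this appeal to duality unnecessary.

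## 3. Convergence rates for the optimal values of linear programs with complete fixed recourse

Let $W$ be an $r\times k$ matrix with $\{Wy\mid y\ge0\}=\mathbb R^r$, let $X_0\subseteq\mathbb R^m$ be nonempty and bounded, and let $c\in\mathbb R^m$. We consider (1.1) with

$$f(z,x):=c^Tx+\eta(a,b-Ax),\qquad \eta(a,v):=\inf\{a^Ty\mid Wy=v,\ y\ge0\}.$$

Here $z=(a,b,A)$ ranges over the set $Z$ of those triples in $\mathbb R^k\times\mathbb R^r\times\mathbb R^{r\times m}$ for which $W^Tu\le a$ has a solution $u$. This set contains $0$. We use Euclidean norms for vectors, operator norms for matrices, and $\|z\|:=\|a\|+\|b\|+\|A\|$.

The matrix $W$ has rank $r$. Let $\kappa$ be the maximum of $\|B^{-1}\|$ over its invertible $r\times r$ submatrices $B$, and put $K:=\max\{1,\sup_{x\in X_0}\|x\|\}$.

In [10], condition (2.1) is checked for $f(\cdot,x)$ by decomposing the domain of $\eta$ into cones and using a result on Lipschitzian selections. It suffices to know that a feasible linear program in standard form, with full row rank and finite value, has an optimal basic solution [1, Ch. 2].

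**3.1 Theorem:** Let $1<p<\infty$, and let $\mu,\nu\in\mathcal P(Z)$ have finite moments of order $2p$. Then

$$|\varphi(\mu)-\varphi(\nu)|\le2\kappa K\Big(1+\int_Z\|z\|^{2p}\,(\mu+\nu)(dz)\Big)^{1/p}\beta(\mu,\nu)^{1-1/p}.$$

**Proof:** If $W^Tu\le a$, the program defining $\eta(a,v)$ is feasible and bounded below by $u^Tv$. It therefore has an optimal basic solution $y(a,v)$, and $\|y(a,v)\|\le\kappa\|v\|$. In particular $|f(z,x)-c^Tx|\le\kappa K\|z\|^2$, so $\varphi(\mu)$ and $\varphi(\nu)$ are finite.

Fix $x\in X_0$ and $z,\tilde z\in Z$, and write $v:=b-Ax$, $\tilde v:=\tilde b-\tilde Ax$. The vector $y(\tilde a,\tilde v)+y(a,v-\tilde v)$ is feasible for $\eta(a,v)$. Hence

$$\begin{aligned}
f(z,x)-f(\tilde z,x)&\le(a-\tilde a)^Ty(\tilde a,\tilde v)+a^Ty(a,v-\tilde v)\\
&\le\kappa\big(\|a-\tilde a\|\,\|\tilde v\|+\|a\|\,\|v-\tilde v\|\big)\\
&\le\kappa K\max\{\|z\|,\|\tilde z\|\}\,\|z-\tilde z\|.
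\end{aligned}$$

By symmetry, every $f(\cdot,x)$ satisfies (2.1) with $L(t)=\kappa Kt$. Apply Theorem 2.1 and take infima over $x\in X_0$. □

This is [10, Theorem 3.3] with an explicit constant. The rates for conditional expectations and empirical measures in [10, Corollaries 3.4 and 3.5] are derived there from that theorem.

## 4. Lipschitz stability of linear chance constraints with random right-hand side

Let $Z=\mathbb R^s$ carry the maximum norm, let $0<\alpha<1$, and let $A$ be an $s\times m$ matrix of rank $s$. Choose $x_0$ with $Ax_0=\mathbf 1:=(1,\dots,1)^T$. Writing $F_\mu$ for the distribution function of $\mu$, put

$$C_\alpha(\mu):=\{x\in\mathbb R^m\mid F_\mu(Ax)\ge\alpha\}.$$

This set is nonempty, since it contains $tx_0$ for large $t$.

We denote by $D$ the Hausdorff distance and by $\rho$ the Prokhorov metric. Thus $\rho(\mu,\nu)$ is the infimum of all $\varepsilon>0$ such that $\mu(B)\le\nu(B^\varepsilon)+\varepsilon$ for every Borel set $B$, where $B^\varepsilon$ is the open $\varepsilon$-neighbourhood of $B$. It is symmetric in $\mu$ and $\nu$ [4, Section 11.3].

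The next statement is [10, Theorem 4.6 and Corollary 4.7], without the assumption made there that $F_\mu$ is Lipschitzian. The translation along $x_0$ is taken from [10], and we apply it directly to both feasible sets. For more general chance constraints, see [6], [7].

**4.1 Theorem:** Let $\mu\in\mathcal P(\mathbb R^s)$, and suppose that there are $\gamma,\delta_1,\delta_2>0$ with

$$F_\mu(z+t\mathbf 1)\ge F_\mu(z)+\gamma t\qquad\text{whenever } 0\le t\le\delta_2 \text{ and } |F_\mu(z)-\alpha|\le\delta_1. \tag{4.1}$$

Then every $\nu\in\mathcal P(\mathbb R^s)$ with $\rho(\mu,\nu)<\min\{\delta_1,\gamma\delta_2\}$ satisfies

$$D(C_\alpha(\mu),C_\alpha(\nu))\le(1+1/\gamma)\,\|x_0\|\,\rho(\mu,\nu).$$

For $c\in\mathbb R^m$, the infima of $c^Tx$ over these two sets, if finite, differ by at most $(1+1/\gamma)\,|c^Tx_0|\,\rho(\mu,\nu)$.

**Proof:** Let $\rho(\mu,\nu)<\varepsilon<\min\{\delta_1,\gamma\delta_2\}$, and put $\tau:=(1+1/\gamma)\varepsilon$. The definition of $\rho$, applied to $B=\,]-\infty,z]$, gives

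$$F_\nu(z+\varepsilon\mathbf 1)\ge F_\mu(z)-\varepsilon,\qquad F_\mu(z+\varepsilon\mathbf 1)\ge F_\nu(z)-\varepsilon. \tag{4.2}$$

Moreover,

$$F_\mu\big(z+\tfrac\varepsilon\gamma\mathbf 1\big)\ge\min\{F_\mu(z),\alpha\}+\varepsilon\qquad\text{if }F_\mu(z)\ge\alpha-\varepsilon. \tag{4.3}$$

This follows from (4.1) if $F_\mu(z)\le\alpha+\delta_1$, and from monotonicity otherwise.

If $x\in C_\alpha(\mu)$, then (4.3) followed by (4.2) gives $F_\nu(Ax+\tau\mathbf 1)\ge\alpha$. If $x\in C_\alpha(\nu)$, then (4.2) followed by (4.3) gives $F_\mu(Ax+\tau\mathbf 1)\ge\alpha$. So the translation by $\tau x_0$ maps each of the two sets into the other. Both assertions follow as $\varepsilon$ decreases to $\rho(\mu,\nu)$. □

## References:

[1] D. Bertsimas and J.N. Tsitsiklis, Introduction to Linear Optimization, Athena Scientific, Belmont 1997.

[2] S.G. Bobkov and F. Götze, Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance, arXiv:2412.10276 (2024).

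[3] S. Chewi, J. Niles-Weed and P. Rigollet, Statistical optimal transport, arXiv:2407.18163 (2024).

[4] R.M. Dudley, Real Analysis and Probability, Cambridge University Press, Cambridge 2002.

[5] P. Hajłasz, Sobolev spaces on an arbitrary metric space, Potential Analysis 5 (1996), 403-415.

[6] R. Henrion and W. Römisch, Metric regularity and quantitative stability in stochastic programs with probabilistic constraints, Math. Programming 84 (1999), 55-88.

[7] R. Henrion and W. Römisch, Hölder and Lipschitz stability of solution sets in programs with probabilistic constraints, Math. Programming 100 (2004), 589-611.

[8] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934), 837-842.

[9] S.T. Rachev and W. Römisch, Quantitative stability in stochastic programming: the method of probability metrics, Math. Oper. Res. 27 (2002), 792-818.

[10] W. Römisch and A. Wakolbinger, Obtaining convergence rates for approximations in stochastic programming, in: Parametric Optimization and Related Topics (eds. J. Guddat et al.), Akademie-Verlag, Berlin 1987, 327-343.

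[11] W. Römisch and R. Schultz, Stability analysis for stochastic programs, Ann. Oper. Res. 30 (1991), 241-266.

[12] C. Villani, Topics in Optimal Transportation, American Mathematical Society, Providence 2003.
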